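# THE MINIMAX RISK OF EXTRACTING SMALL COMMUNITIES UNDER STOCHASTIC BLOCK MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study community extraction when $K-1$ communities contain only $k$ of the $n$ nodes and all other nodes are background. For an arbitrary connection matrix among the communities, we prove finite-sample upper and lower bounds on the minimax risk. They show that, when $\log(n/k)$ is large compared with $\log K$, the extractable nodes are those in the subset of community nodes that maximizes a log-likelihood ratio penalized by about $\log(n/k)$ per node. The upper bound holds when $K^2\log(k+1)\le k$, and uses an exhaustive search with known background probability. For fixed $K$, comparable community sizes and $k=o(n)$, we evaluate the limiting risk away from ties. It is determined by an optimal subset of communities in a dense regime, and by the law of the balanced load of a random tree in a sparse regime. For one community with constant internal degree $a$ in a background of constant degree $d$, we find the limit exactly. It is less than one if and only if $a>1$. If also $a^2>d$, a polynomial-time algorithm comes arbitrarily close to it.

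*Key words and phrases:* background nodes, balanced loads, community extraction, minimax risk, partial recovery.

## 1. Introduction

Many networks contain a few closely knit groups and a large number of nodes that belong to none of them. Community extraction, introduced by Zhao et al. (2011) and extended by Wilson et al. (2017), seeks the groups while leaving these background nodes unassigned. A natural model is a stochastic block model (SBM; Holland et al., 1983) in which one block is the background. For blocks of comparable size and a diverging signal, the optimal misclassification rate is well understood (Zhang and Zhou, 2016; Yun and Proutiere, 2016; Gao et al., 2017).

Yuan, Liu, Li and Ma, cited below as Yuan et al., developed a minimax theory for extraction. For one community of size at least $k$, they obtained the risk $\exp\{-(1+o(1))kI\}$, where $I$ is a Chernoff information. Their conditions include $kI\gg(n/k)\log(n/k)$, and they left the case of several communities open. For small communities this condition is far from the point at which extraction becomes possible, and it excludes bounded degrees.

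Some facts about that point are known for one community with internal probability $p$ and background probability $q$. Hajek et al. (2017) found the threshold for vanishing risk when the log-likelihood ratio of an edge is bounded. Verzelen and Arias-Castro (2015) found thresholds for *detecting* the community when $p\gg q$. Montanari (2015), Hajek et al. (2018) and Sohn and Wein (2025) studied the limits of local and low-degree algorithms.

Recovery has also been studied for a planted subgraph of *known shape*; see Mossel et al. (2023), Huleihel (2026) and, for independent sets, arXiv:2612.44343. Closest to our work, Lee et al. (2025) determined the mean squared error curve for sufficiently dense shapes, and Du (2025) used balanced loads to describe partial recovery in graph matching. To our knowledge, none of these results gives the risk of extracting several communities, or one small community of bounded degree.

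In this paper we determine how much of a collection of small communities can be extracted.

1. Theorem 1 bounds the minimax risk on both sides, for an arbitrary connection matrix, through one optimization problem on the community nodes. The bounds differ by a shift of the penalty and an explicit remainder. The upper bound requires $K^2\log(k+1)\le k$.
2. Theorems 2 and 3 evaluate the limit for fixed $K$, comparable community sizes and $k=o(n)$, in a dense and a sparse regime and away from ties. In the dense regime, under a separation condition, the same limit holds when the communities must also be told apart.
3. Theorem 4 gives the exact limit for one community with $p=a/k$ and $q=d/n$, where the bounds of Theorem 3 need not meet. Theorem 6 approaches this limit in polynomial time when $a>1$ and $a^2>d$.

There are two main difficulties. First, the usual lower bound reveals all labels but one, and so cannot detect that a whole group of nodes is lost together. We instead show that the true community set and a posterior sample intersect in a near-maximizer of the penalized likelihood. This uses the planting argument (Achlioptas and Coja-Oghlan, 2008; Mossel et al., 2023). An approximate supermodularity, valid for every connection matrix, then identifies the intersection.

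Second, at bounded degree a positive fraction of the community has posterior probability bounded away from zero and one. We treat these nodes by a calculation on the trees attached to the 2-core of the community.

Section 2 presents the algorithms, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2. Algorithms for community extraction

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. For a node set $U$, let $e(U)$ be the number of edges inside $U$. Let $D(x,y)$ be the Kullback–Leibler divergence from $\mathrm{Bern}(x)$ to $\mathrm{Bern}(y)$, and let
$$h^2(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2.$$
We write $\mathrm{PGW}(d)$ for the Galton–Watson tree with $\mathrm{Poisson}(d)$ offspring. The *2-core* of a graph is what remains after repeatedly deleting nodes of degree at most one.

### 2.2 SBM for community extraction

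Let $K\ge2$ and $c\in[K]^n$, where label $K$ denotes the background. The adjacency matrix $A$ is symmetric with zero diagonal, and
$$A_{uv}\overset{ind}{\sim}\mathrm{Bern}(P_{c(u)c(v)})\quad(u<v),\qquad P_{Kl}=q\in(0,1)\ \text{ for all } l\in[K]. \tag{2.1}$$
The other entries of the symmetric matrix $P$ are arbitrary in $[0,1]$. In particular, we do not assume assortativity. Put
$$S=\{v:c(v)\ne K\},\qquad k=|S|,\qquad L=\log(n/k).$$

For $U\subseteq[n]$, a labelling $g:U\to[K-1]$ and a symmetric matrix $B$ of probabilities, the log-likelihood ratio against pure background is
$$\Lambda(U,g,B)=\sum_{\{u,v\}\subseteq U}\ell_{uv}(B_{g(u)g(v)}),\qquad \ell_{uv}(z)=A_{uv}\log\frac zq+(1-A_{uv})\log\frac{1-z}{1-q},$$
with $0\log0=0$.

### 2.3 Penalized likelihood algorithm

**Algorithm 1.**

*Input:* $A$, $K$, $q$ and a penalty $\lambda$. *Output:* a set $\hat S$.

1. For each $U\subseteq[n]$ and $g:U\to[K-1]$, let $B^{U,g}$ contain the observed edge frequencies within and between the groups of $g$. Use zero where there is no pair.
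2. Return the set $U$ of a pair $(U,g)$ that maximizes $\Lambda(U,g,B^{U,g})-\lambda|U|$.

This algorithm is an exhaustive search. It does not use the connection probabilities among the communities or their individual sizes.

### 2.4 Refinement algorithm

The next two algorithms are for $K=2$, $P_{11}=a/k$ and $q=d/n$. For a rooted tree $T$ whose root has subtrees $T_1,T_2,\dots$, define
$$W_0(T)=0,\qquad W_r(T)=e^{-a}\prod_i\Big\{1+\frac ad W_{r-1}(T_i)\Big\},\qquad W(T)=\lim_{r\to\infty}W_r(T). \tag{2.2}$$
The sequence $W_r(T)$ is nondecreasing. This is the tree likelihood recursion of Montanari (2015) and Hajek et al. (2018) in the small-community limit, but started from zero. For positive $w_1,\dots,w_j$, let
$$O(w_1,\dots,w_j)=\sum_{i=1}^j\prod_{s=1}^i\frac{d}{aw_s}, \tag{2.3}$$
with $O=0$ when $j=0$.

**Algorithm 2.**

*Input:* $A$, $a$, $d$, a set $\hat C$ and integers $r,b$. *Output:* a set $\hat S$.

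1. For each $o\in\hat C$, let $T_o$ be induced by the nodes reachable from $o$ in at most $2r$ steps without visiting $\hat C\setminus\{o\}$. Skip $o$ unless $T_o$ is a tree with at most $b$ nodes.
2. For each $v\in T_o$ at depth $j\in[r]$, let $v=u_1,\dots,u_j,o$ be its path to $o$. Delete the edges of this path, and let $T^s$ be the remaining tree rooted at $u_s$. Accept $v$ if $O(W_r(T^1),\dots,W_r(T^j))<1$.
3. Return $\hat C$ together with all accepted nodes.

### 2.5 Initialization algorithm

Let $Z_t(v)$ be the number of nodes at distance $t$ from $v$.

**Algorithm 3.**

*Input:* $A$, $k$, $a$, $d$, $\delta\in(0,1)$ and an integer $t$. *Output:* a set $\hat C$.

1. In the *exhaustive version*, let $\mathcal U$ consist of all sets of size at most $k$. In the *screened version*, let $\mathcal U$ consist of all subsets of
$$V_t=\{v:Z_t(v)-dZ_{t-1}(v)\ge(a\sqrt d)^{t/2}\}.$$
2. Let $\hat C$ maximize $e(U)-(1+2\delta)|U|$ over $\mathcal U$. If $|\hat C|>k$, replace it by the empty set.

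In the screened version, step 2 is a minimum cut problem (Goldberg, 1984). That version and Algorithm 2 therefore run in polynomial time.

## 3. Theoretical guarantee of algorithms

### 3.1 Parameter space and loss function

Fix $P$ and community sizes $k_1,\dots,k_{K-1}$ with sum $k\ge1$. Let $\Theta$ be the set of labellings with these sizes. The minimax risk of extraction is
$$R_n=\inf_{\hat S}\max_{c\in\Theta}\frac1k\,\mathbb E_c|\hat S\triangle S|.$$
We divide by $k$ so that the empty estimator has risk one. Let $R_n^{\rm lab}$ be the minimax risk when the loss is $1/k$ times the number of misclassified nodes, minimized over permutations of the $K-1$ community labels. Clearly $R_n^{\rm lab}\ge R_n$.

For $U\subseteq S$, write
$$\Lambda(U)=\Lambda(U,c,P),\qquad F_\lambda(U)=\Lambda(U)-\lambda|U|.$$
Let $U_\lambda$ be a largest maximizer of $F_\lambda$ among the subsets of $S$, and put
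$$m(\lambda)=\mathbb E|U_\lambda|/k.$$
This function depends only on the law of the graph on $S$ and on $q$. It does not involve $n$.

### 3.2 Finite-sample minimax risk

**Theorem 1.** *Consider model (2.1).*

*(a) For every $x>0$,*
$$R_n\ge1-m(L-x)-\frac{20\log K}{x}.$$
*Moreover, if $c$ is uniform on $\Theta$, every estimator satisfies*
$$\mathbb E|\hat S\cap(S\setminus U_{L-x})|\le\big(10\,k\log K\cdot\mathbb E|\hat S|/x\big)^{1/2}.$$

*(b) If $K^2\log(k+1)\le k$ and $x\ge5\log K$, then Algorithm 1 with $\lambda=L+x$ satisfies*
$$R_n\le\max_{c\in\Theta}\frac1k\mathbb E_c|\hat S\triangle S|\le1-m(L+2x)+\frac{14\log K}{x}.$$

**Remark 1.** For fixed $K$, the shift $x$ may diverge arbitrarily slowly. The set $U_{L+2x}$ can then be extracted with $o(k)$ omissions and $o(k)$ false inclusions. No estimator of size $O(k)$ captures a positive fraction of the community nodes from outside $U_{L-x}$.

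### 3.3 Asymptotic minimax risk

**Assumption 1.** *$K$ is fixed, $q\le1/2$, $k\to\infty$, $k/n\to0$ and $k_j/k\to\omega_j>0$ for each $j\in[K-1]$.*

**Theorem 2.** *Suppose that Assumption 1 holds and that, for all $j,l\in[K-1]$,*
$$kD(P_{jl},q)/L\to\gamma_{jl}<\infty,\qquad \log(1+P_{jl}/q)=o(L).$$
*Suppose that*
$$\Phi(J)=\frac12\sum_{j,l\in J}\omega_j\omega_l\gamma_{jl}-\sum_{j\in J}\omega_j$$
*has a unique maximizer $J^*$ among the subsets of $[K-1]$. Then*
$$R_n\to1-\sum_{j\in J^*}\omega_j.$$
*If also $k\max_{l\in J^*}h^2(P_{jl},P_{j'l})\to\infty$ for all distinct $j,j'\in J^*$, then $R_n^{\rm lab}$ has the same limit.*

**Remark 2.** Extraction is a joint problem. Take $\omega_1=\omega_2=1/2$, $\gamma_{11}=\gamma_{22}=3$ and $\gamma_{12}=2$. Both communities can be extracted, although neither could be if the other were background.

For the sparse regime we need *balanced loads* (Hajek, 1990). Each edge of a finite graph divides one unit of mass between its endpoints, and the load of a node is the total mass it receives. The division is balanced if no edge gives mass to an endpoint whose load is strictly larger than that of the other endpoint. Balanced divisions exist, and they all give the same loads.

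Anantharam and Salez (2016, Theorem 1) proved the following. If finite graphs converge locally to a limit with finite mean degree, then their empirical load distributions converge weakly to a law that depends only on that limit. We call this the load distribution of the limit.

**Theorem 3.** *Suppose that Assumption 1 holds, that $kP_{jl}\to\kappa_{jl}<\infty$ for all $j,l\in[K-1]$, and that $L/\log\{1/(kq)\}\to\tau\in(0,\infty)$. Consider the branching process whose root has type $j$ with probability $\omega_j$, and in which a node of type $j$ has $\mathrm{Poisson}(\kappa_{jl}\omega_l)$ children of type $l$. Let $\mathcal L$ follow its load distribution. Then*
$$\mathbb P(\mathcal L<\tau)\le\liminf R_n\le\limsup R_n\le\mathbb P(\mathcal L\le\tau).$$
*In particular, $R_n\to\mathbb P(\mathcal L\le\tau)$ for all but countably many $\tau$.*

**Corollary 1.** *Let $K=2$ and $p=P_{11}>q$, and suppose that Assumption 1 holds.*

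*(a) Let $kp\to\infty$. Then $R_n\to0$ if $\liminf kD(p,q)/L>2$, and $R_n\to1$ if $\limsup kD(p,q)/L<2$.*

*(b) Let $kp\to a\in(0,\infty)$ and $nq=(n/k)^{\alpha+o(1)}$ with $\alpha<1$. Then Theorem 3 holds with the tree $\mathrm{PGW}(a)$ and $\tau=1/(1-\alpha)$.*

**Remark 3.** Part (a) shows that the threshold of Hajek et al. (2017) holds with no bound on $p/q$, and that nothing can be extracted below it. Part (b) shows that this dichotomy fails for bounded internal degree. There $\mathbb P(\mathcal L=0)\ge e^{-a}$ and $\mathbb E\mathcal L=a/2$, so the risk stays away from both zero and one whenever $a>2\tau$.

### 3.4 Asymptotic minimax risk at bounded degree

**Assumption 2.** *$K=2$, $P_{11}=a/k$ and $q=d/n$ for constants $a,d>0$, with $k\to\infty$ and $k/n\to0$.*

Here $\tau=1$, and the two bounds in Theorem 3 need not agree. Let $\eta$ be the smallest solution of $\eta=e^{-a(1-\eta)}$, so that $\eta<1$ exactly when $a>1$. By Lemma 4 below, $W=W(\mathrm{PGW}(d))$ has mean $\eta$.

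For $a>1$, let $W_1^*,W_2^*,\dots$ be independent with the size-biased law of $W$, that is, $\mathbb Ef(W_1^*)=\mathbb E\{Wf(W)\}/\eta$. Let $N$ be independent of them, with $\mathbb P(N=j)=(1-a\eta)(a\eta)^j$ for $j\ge0$. Define
$$\varrho(a,d)=\eta+(1-\eta)\,\mathbb E\min\Big\{1,\ \sum_{i=1}^N\prod_{s=1}^i\frac{d}{aW_s^*}\Big\}. \tag{3.1}$$
For $a\le1$, put $\varrho(a,d)=1$.

**Theorem 4.** *Under Assumption 2, $R_n\to\varrho(a,d)$. In particular, $\lim R_n<1$ if and only if $a>1$, whatever the value of $d$.*

**Remark 4.** The formula reflects three classes of community nodes. The fraction $\eta$ in small components is lost. The 2-core, a fraction $\psi=(1-\eta)(1-a\eta)$, is recovered. A node at distance $N\ge1$ from the 2-core has the sum in (3.1) as its posterior odds of being background. Thus $\eta<\varrho\le1-\psi$ for $a>1$. Since $W\ge e^{-a}$, we have $\varrho\to\eta$ as $d\to0$, so the limit does depend on $d$.

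### 3.5 Theoretical guarantee of Algorithms 2 and 3

Let $C$ be the 2-core of the graph induced on $S$.

**Theorem 5.** *Suppose that Assumption 2 holds with $a>1$. For every $\epsilon>0$ and all sufficiently small $\delta$, the exhaustive version of Algorithm 3 satisfies*
$$\limsup_n\max_{c\in\Theta}\mathbb P_c(|\hat C\triangle C|>\epsilon k)\le\epsilon.$$
*If $a^2>d$, the same holds for the screened version once $t$ is large enough, depending on $\delta$.*

**Theorem 6.** *Suppose that Assumption 2 holds with $a>1$. For every $\epsilon>0$ there are constants $r,b,\delta$ such that Algorithm 2, initialized by the exhaustive version of Algorithm 3, satisfies*
$$\limsup_n\max_{c\in\Theta}\frac1k\mathbb E_c|\hat S\triangle S|\le\varrho(a,d)+\epsilon.$$
*If $a^2>d$, the same holds for the screened version with a suitable constant $t$, and the procedure then runs in polynomial time.*

## 4. Conclusion

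The extractable part of a collection of small communities is the maximizer of a log-likelihood ratio with a penalty of about $\log(n/k)$ per node. We evaluated the resulting risk in a dense and a sparse regime, and found it exactly for one community at bounded degree. These results complement those of Yuan et al.: they give the limiting risk, but not the exponential rate at which it vanishes under a strong signal.

Several questions remain. Apart from Theorem 4, we have not determined the risk at a tie of $\Phi$ or at an atom of $\mathcal L$. In the sparse regime with several communities, we have treated only their separation from the background. Polynomial time is established only under Assumption 2 with $a>1$ and $a^2>d$, and we do not claim that the last condition is optimal.

## Supplementary Material

### S1. Proof of Theorem 1

We repeatedly use the following consequence of Jensen's inequality:
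$$\mathbb Ee^{X_i}\le1\ \text{ for } i\in[M]\quad\Longrightarrow\quad\mathbb E\max_iX_i\le\log M. \tag{S.1}$$
Let $F_\lambda^*=F_\lambda(U_\lambda)$ and $G_\lambda(U)=F_\lambda^*-F_\lambda(U)\ge0$. Define
$$\Gamma=\max_{X,Y}\Big\{-\sum_{u\in X,\,v\in Y}\ell_{uv}(P_{c(u)c(v)})\Big\},$$
where $X$ and $Y$ range over disjoint subsets of $S$. Each $e^{-\ell_{uv}}$ in this sum has mean at most one. Hence (S.1) gives $\mathbb E\Gamma\le k\log3\le2k\log K$.

**Lemma 1.** *For all $U\subseteq S$, $\lambda\in\mathbb R$ and $x>0$,*
$$\max\{|U\setminus U_{\lambda-x}|,\ |U_{\lambda+x}\setminus U|\}\le\{G_\lambda(U)+\Gamma\}/x.$$

*Proof.* For $V\subseteq S$, the quantity $\Lambda(U\cup V)+\Lambda(U\cap V)-\Lambda(U)-\Lambda(V)$ is the sum of $\ell_{uv}$ over $(U\setminus V)\times(V\setminus U)$. It is therefore at least $-\Gamma$.

For $V=U_{\lambda-x}$, the optimality of $V$ and the definition of $G_\lambda$ give
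$$\Lambda(U\cup V)-\Lambda(V)\le(\lambda-x)|U\setminus V|,\qquad\Lambda(U)-\Lambda(U\cap V)\ge\lambda|U\setminus V|-G_\lambda(U).$$
Subtracting proves the first bound. For $V=U_{\lambda+x}$, use in the same way
$$\Lambda(U\cup V)-\Lambda(U)\le\lambda|V\setminus U|+G_\lambda(U),\qquad\Lambda(V)-\Lambda(U\cap V)\ge(\lambda+x)|V\setminus U|.\qquad\square$$

Now let $c$ be uniform on $\Theta$. Given $A$, let $c'$ be an independent draw from the posterior, and let $S'$ be its set of community nodes. Put
$$\mathcal H=\sum_{\{u,v\}\subseteq S\cap S'}h^2(P_{c(u)c(v)},P_{c'(u)c'(v)}).$$

**Lemma 2.** $\ \mathbb E\{G_L(S\cap S')+\mathcal H\}\le8k\log K$.

*Proof.* Let $Q$ be the law of the pure background graph, and let $S(\sigma)$ be the set of community nodes of $\sigma\in\Theta$. The density of $A$ with respect to $Q$ is
$$Z=|\Theta|^{-1}\sum_{\sigma\in\Theta}e^{\Lambda(S(\sigma),\sigma,P)}.$$
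We bound $\mathbb E\log Z$ from both sides.

*Lower bound.* Choose $u$ uniformly from $\{0,\dots,k\}$, then a uniform set $U$ of size $u$, then a uniform $g:U\to[K-1]$. Let $Z'$ be the average of $e^{\Lambda(U,g,P)}$ over these choices. Then $\mathbb E(Z'/Z)\le\mathbb E_QZ'=1$, so $\mathbb E\log Z\ge\mathbb E\log Z'$.

For $u\le k$ we have $\binom nu\le e^{Lu}(ek/u)^u\le e^{Lu+k}$. Keeping only the term $(U_L,c)$ in $Z'$ gives
$$\mathbb E\log Z\ge\mathbb EF_L^*-k-k\log K-\log(k+1)\ge\mathbb EF_L^*-4k\log K. \tag{S.2}$$

*Upper bound.* For $\xi\in[K]^S$, let $Z_\xi$ be the part of $Z$ coming from those $\sigma$ that equal $\xi$ on $S$. Let $U^\xi=\{v\in S:\xi(v)\ne K\}$, and let $\xi'$ be the restriction of $c'$ to $S$. Given $(A,c)$, the law of $\xi'$ is $Z_\xi/Z$. Its entropy is at most $k\log K$, so
$$\mathbb E\log Z\le\mathbb E\log Z_{\xi'}+k\log K. \tag{S.3}$$

Condition on $c$ and on the edges inside $S$. Every other pair is $\mathrm{Bern}(q)$, so its likelihood ratio has mean one. The fraction of $\sigma$ with $S(\sigma)\supseteq U^\xi$ is at most $e^{-L|U^\xi|}$. Hence the conditional mean of $Z_\xi$ is at most $\exp\{\Lambda(U^\xi,\xi,P)-L|U^\xi|\}$. Applying (S.1) to the $\xi$ for which this is positive,
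$$\mathbb E\log Z_{\xi'}\le\mathbb E\{\Lambda(U^{\xi'},\xi',P)-L|U^{\xi'}|\}+k\log K. \tag{S.4}$$

For fixed $\xi$, let $\mathcal H_\xi$ be the sum of $h^2(P_{c(u)c(v)},P_{\xi(u)\xi(v)})$ over the pairs in $U^\xi$. The Hellinger affinity of one pair is $1-h^2/2$. Therefore
$$\mathbb E\exp\big[\{\Lambda(U^\xi,\xi,P)-\Lambda(U^\xi)+\mathcal H_\xi\}/2\big]\le1,$$
and (S.1) gives
$$\mathbb E\Lambda(U^{\xi'},\xi',P)\le\mathbb E\{\Lambda(U^{\xi'})-\mathcal H\}+2k\log K. \tag{S.5}$$
Since $U^{\xi'}=S\cap S'$, the lemma follows from (S.2)–(S.5). $\square$

*Proof of part (a).* Let $\pi_v=\mathbb P(v\in S\mid A)$ and $\pi_v'=\mathbb P(v\in S\setminus U_{L-x}\mid A)\le\pi_v$. By conditional independence and Lemmas 1 and 2,
$$\mathbb E\sum_v\pi_v\pi_v'=\mathbb E|(S\cap S')\setminus U_{L-x}|\le10k\log K/x. \tag{S.6}$$
The Bayes estimator is $\hat S_B=\{v:\pi_v>1/2\}$. By (S.6),
$$\mathbb E|\hat S_B\cap S|\le\mathbb E|U_{L-x}|+2\,\mathbb E\sum_v\pi_v\pi_v'\le k\,m(L-x)+20k\log K/x.$$
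Its risk is at least $1-\mathbb E|\hat S_B\cap S|/k$, and $R_n$ is at least the Bayes risk. This proves the first claim. The second follows by applying the Cauchy–Schwarz inequality to $\mathbb E\sum_{v\in\hat S}\pi_v'$ and using (S.6). $\square$

*Proof of part (b).* Fix $c$. For a candidate $(U,g,B)$, write $X=U\cap S$ and $y=|U\setminus S|$. If $B$ is deterministic, then
$$\mathbb E\exp\{\Lambda(U,g,B)-\Lambda(X)\}\le1,$$
because each pair contributes a likelihood ratio against its true law.

Given $(U,g)$, the matrix $B^{U,g}$ has at most $(k+y+1)^{K^2}$ possible values. The condition $K^2\log(k+1)\le k$ makes this at most $e^{k+y}$. Thus there are at most $K^k\binom nyK^ye^{k+y}$ candidates with a given $y$. Let
$$M=\max_{(U,g,B)}\{\Lambda(U,g,B)-\Lambda(X)-y(L+1+\log K)\},$$
the maximum being over these candidates. Then
$$\mathbb Ee^M\le K^ke^k\sum_y\binom ny(k/n)^y\le K^ke^{2k},$$
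so $\mathbb EM\le4k\log K$.

Let $\hat X=\hat S\cap S$ and $\hat y=|\hat S\setminus S|$. The frequencies $B^{U,g}$ maximize $\Lambda(U,g,\cdot)$, so the objective value of Algorithm 1 is at least $F_\lambda^*$. It is at most $F_\lambda(\hat X)-(x-1-\log K)\hat y+M$. Since $x\ge5\log K$ implies $1+\log K\le x/2$, we obtain
$$G_\lambda(\hat X)+x\hat y/2\le M.$$
Hence $\hat y\le2M/x$, and Lemma 1 gives $|U_{L+2x}\setminus\hat S|\le(M+\Gamma)/x$. Therefore
$$|\hat S\triangle S|\le k-|U_{L+2x}|+(3M+\Gamma)/x.$$
Taking expectations completes the proof. $\square$

### S2. Proofs of Theorems 2 and 3 and Corollary 1

Call a random set $U\subseteq S$ *nearly optimal* if $G_L(U)=o_P(kL)$. Take $x=\sqrt L$ in Theorem 1. Both $U_{L-x}$ and $U_{L+2x}$ are nearly optimal, and both remainders vanish. It therefore suffices to find the size of nearly optimal sets.

**Lemma 3.** *Suppose that Assumption 1 holds. Put $w=1+\max_{j,l}\{\log(P_{jl}/q)\}_+$ and $s=L+k\max_{j,l}D(P_{jl},q)$. If $w=o(s)$, then*
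$$\mathbb E\max_{U\subseteq S}|\Lambda(U)-\mathbb E\Lambda(U)|=o(ks).$$

*Proof.* Let $\ell$ be one summand of $\Lambda$, with mean $D$, and let $\phi(y)=e^y-1-y$. We have $\ell\le w$ because $q\le1/2$. We also have $\mathbb E\phi(-\ell)\le D$ because $\mathbb Ee^{-\ell}\le1$.

Let $|z|\le1/w$. If $\ell\le0$, the power series of $\phi$ gives $\phi(z\ell)\le z^2\phi(-\ell)$. If $\ell>0$, then
$$\phi(z\ell)\le z^2\ell^2\le z^2(2+\ell)\phi(-\ell)\le3z^2w\,\phi(-\ell).$$
Hence $\log\mathbb Ee^{z(\ell-D)}\le\mathbb E\phi(z\ell)\le3z^2wD$. Apply (S.1) to the $2^k$ subsets with $z=\pm(ws)^{-1/2}$. The resulting bound is $O(k\sqrt{ws})$. $\square$

*Proof of Theorem 2.* Here $s=O(L)$ and $w=o(L)$. Let $z_j$ be the fraction of community $j$ contained in $U$. By Lemma 3, uniformly in $U$,
$$\frac{F_L(U)}{kL}=\frac12\sum_{j,l}\omega_j\omega_l\gamma_{jl}z_jz_l-\sum_j\omega_jz_j+o_P(1).$$
The polynomial on the right is convex in each coordinate. Rounding the $z_j$ independently to zero or one does not decrease its mean. Its unique maximizer on $[0,1]^{K-1}$ is therefore the indicator of $J^*$. By compactness, every nearly optimal set differs from $\{v:c(v)\in J^*\}$ in $o_P(k)$ nodes. This gives the limit of $R_n$.

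For $R_n^{\rm lab}$, draw $c'$ from the posterior. Output $c'(v)$ if $c'(v)\in J^*$, and $K$ otherwise. By symmetry, the risk of this estimator is the same for every $c\in\Theta$.

By Lemma 2, the set $U=S\cap S'$ is nearly optimal and $\mathcal H=O_P(k)$. Thus $U$ is within $o_P(k)$ nodes of $\{v:c(v)\in J^*\}$. Since $c$ and $c'$ are exchangeable, it is also within $o_P(k)$ nodes of $\{v:c'(v)\in J^*\}$.

Fix $\epsilon>0$. Suppose that some label $g$ of $c'$ contains $\epsilon k$ nodes of $U$ from each of two communities $j\ne j'$ in $J^*$. Choose $l\in J^*$ maximizing $h^2(P_{jl},P_{j'l})$. With probability tending to one, some label $g'$ of $c'$ contains at least $\omega_lk/(2K)$ nodes of $U$ from community $l$. Then, for a constant $c_\epsilon>0$,
$$\mathcal H\ge c_\epsilon k^2\{h^2(P_{jl},P_{gg'})+h^2(P_{j'l},P_{gg'})\}\ge\tfrac12c_\epsilon k^2h^2(P_{jl},P_{j'l})\gg k.$$
This event has vanishing probability.

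Each label of $c'$ in $J^*$ thus comes from a single community in $J^*$, up to $o_P(k)$ nodes. These labels together cover all the communities in $J^*$, so the correspondence is a bijection. The loss is bounded and converges in probability to $1-\sum_{j\in J^*}\omega_j$. $\square$

*Proof of Theorem 3.* Let $w=\log\{1/(kq)\}$. For a pair in $S$ with edge probability $p$,
$$\ell_{uv}(p)-wA_{uv}=A_{uv}\log(kp)+(1-A_{uv})\log\frac{1-p}{1-q}.$$
Since $kp$ is bounded and $kq\to0$, the absolute values of these terms have total mean $O(k)$. Hence, uniformly in $U$,
$$F_L(U)/w=e(U)-\tau|U|+o_P(k).$$

Let $\beta_v$ be the balanced loads of the graph on $S$. For every $U$ we have $e(U)\le\sum_{v\in U}\beta_v$. Equality holds for $U=\{v:\beta_v>\tau\}$, because the edges leaving this set give it no mass. A nearly optimal set $U$ therefore satisfies
$$\sum_{v\in S\setminus U}(\beta_v-\tau)_++\sum_{v\in U}(\tau-\beta_v)_+=o_P(k).$$
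For each $\epsilon>0$, it follows that
$$\#\{v:\beta_v>\tau+\epsilon\}-o_P(k)\le|U|\le\#\{v:\beta_v>\tau-\epsilon\}+o_P(k).$$

The graph on $S$ converges locally in probability to the stated branching process (van der Hofstad, 2024, Chapter 3). Apply the theorem of Anantharam and Salez along almost surely convergent subsequences. Then let $\epsilon\to0$ through values for which $\tau\pm\epsilon$ are continuity points of $\mathcal L$. $\square$

*Proof of Corollary 1.* For part (a), write $D=D(p,q)$ and take $w,s$ from Lemma 3. Along a subsequence on which $p/q$ is bounded, $w=O(1)=o(s)$. Along one on which $p/q\to\infty$, the bound $D\ge p\log(p/q)-p$ gives $kD/w\to\infty$. Thus Lemma 3 applies, and with $z=|U|/k$,
$$\frac{F_L(U)}{ks}=\frac{kD}{2s}z^2-\frac Lsz+o_P(1).$$
Every subsequential limit of this quadratic is uniquely maximized on $[0,1]$ at $z=1$ in the first case, and at $z=0$ in the second. Part (b) follows from $\log\{1/(kq)\}=(1-\alpha+o(1))L$. $\square$

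### S3. The limiting tree

From now on Assumption 2 holds. Put $\theta=a/d$ and $\rho=k/n$.

Let $\mathcal T$ be the following labelled tree, rooted at a community node. Every node has $\mathrm{Poisson}(d)$ background children. Every community node also has $\mathrm{Poisson}(a)$ community children. The community part of $\mathcal T$ is finite with probability $\eta$.

Let $\mathbb P_*$ be the law of $\mathcal T$ conditioned on that event. Under $\mathbb P_*$, a community node has $\mathrm{Poisson}(a\eta)$ community children, whose subtrees again have law $\mathbb P_*$. Let $\mathbb P_0$ be the law of $\mathrm{PGW}(d)$.

**Lemma 4.** *With labels removed, $\mathbb P_*$ has density $W/\eta$ with respect to $\mathbb P_0$. Moreover,*
$$W_r(T)=\sum_X\theta^{|X|-1}e^{-a|X|},$$
*where $X$ ranges over the subtrees of $T$ that contain the root and have height less than $r$.*

*Proof.* The formula follows by expanding (2.2). Let $\mu_r$ be the law of the unlabelled tree, restricted to the event that its community part has height less than $r$. Let $\eta_r$ be the mass of $\mu_r$. We show by induction that $\mu_r$ has density $W_r$, starting from $\mu_0=0$.

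The event defining $\mu_r$ has probability $e^{-a(1-\eta_{r-1})}$. Given this event, the subtrees of the root form a Poisson process with intensity $d\cdot\mathbb P_0+a\mu_{r-1}$. Its likelihood ratio against the intensity $d\cdot\mathbb P_0$ is $e^{-a\eta_{r-1}}\prod_i\{1+\theta W_{r-1}(T_i)\}$. The product of these two factors is $W_r$. Monotone convergence finishes the proof. $\square$

In particular, $W$ has the law of $W_1^*$ under $\mathbb P_*$.

For $a>1$, call a node of $\mathcal T$ *marked* if it lies on a doubly infinite path of community nodes. The number of children of the root with an infinite community subtree is $\mathrm{Poisson}(a(1-\eta))$. The root is thus marked with probability $\psi=(1-\eta)(1-a\eta)$. Given that the community part is infinite, there is exactly one such child with probability $a\eta<1$.

**Lemma 5.** *Fix a radius $r$.*

*(a) The neighbourhood of a fixed background node converges in law to that of the root under $\mathbb P_0$. The labelled neighbourhood of a fixed community node converges in law to that of the root of $\mathcal T$.*

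*(b) For every $Y\subseteq[n]$ and $b\ge1$, at most $b|Y|+E_b$ nodes of $S$ are within distance $r$ of $Y$. Here $E_b$ does not depend on $Y$, and $\lim_{b\to\infty}\limsup_n\mathbb EE_b/k=0$.*

*(c) If $a>1$, the second convergence in (a) holds jointly with membership of $C$, which corresponds to being marked.*

*Proof.* Part (a) follows from breadth-first exploration and Poisson approximation. Note that a background node has a new community neighbour with probability at most $kq\to0$.

For (b), let $E_b$ count the nodes of $S$ whose ball of radius $2r$ has more than $b$ nodes. Part (a) gives the stated limit. If any other node of $S$ is within distance $r$ of $y\in Y$, then the ball of radius $r$ around $y$ has at most $b$ nodes. This proves the count.

For (c), let $C_s$ contain the nodes of $S$ from which two non-backtracking walks of length $s$ in $S$ start along different edges. Then $C\subseteq C_s$, and membership of $C_s$ is a local property. In $\mathcal T$, the corresponding sets decrease to the marked set. Since $|C|/k\to\psi$ in probability (Pittel, 1990), we have $\lim_s\limsup_n\mathbb E|C_s\setminus C|/k=0$. By (b), replacing $C$ by $C_s$ changes an arbitrarily small fraction of the neighbourhoods when $s$ is large. Now apply (a). $\square$

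### S4. Proof of the lower bound in Theorem 4

Give $S$ the uniform prior. The posterior is proportional to $\zeta^{e(S)}$ on sets of size $k$, where
$$\zeta=\frac{P_{11}(1-q)}{q(1-P_{11})}=(1+o(1))\,\theta/\rho.$$

Fix a node $v$ and an integer $r$. Let $\mathcal B$ be the set of nodes at distance less than $r$ from $v$, and let $\mathcal I$ be the set of isolated nodes other than $v$. Reveal all labels outside $\mathcal B\cup\mathcal I$. We keep $\mathcal I$ hidden so that the known value of $k$ does not reveal $|S\cap\mathcal B|$.

Let $\pi$ be the conditional probability of $v\in S$ given $A$ and the revealed labels. Every estimator misclassifies $v$ with probability at least $\mathbb E\min(\pi,1-\pi)$. Summing over $v$ and using symmetry,
$$R_n\ge\frac nk\,\mathbb E\min(\pi,1-\pi)=\mathbb E\Big[\min\Big\{1,\frac{1-\pi}\pi\Big\}\,\Big|\,v\in S\Big]. \tag{S.7}$$

Let $B$ be the set of community nodes at distance $r$ from $v$, and let $s=|S\cap(\mathcal B\cup\mathcal I)|$. Both are known. The conditional probability that $S\cap\mathcal B=X$ is proportional to
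$$\zeta^{e(X\cup B)-e(B)}\binom{|\mathcal I|}{s-|X|}.$$

Condition on $v\in S$. By Lemma 5, $|\mathcal B|=O_P(1)$, and the ball of radius $r$ is a tree with probability tending to one. Chebyshev's inequality gives $|\mathcal I|/n\to e^{-d}$ and $s/k\to e^{-a-d}$ in probability. The binomial coefficient is thus proportional to $(\rho e^{-a})^{|X|}(1+o_P(1))$.

Let $\nu(X)$ be the number of components of the forest on $X\cup B$. Then $e(X\cup B)=|X|+|B|-\nu(X)$, so the weight of $X$ is proportional to
$$(1+o_P(1))\,(\theta e^{-a})^{|X|}(\rho/\theta)^{\nu(X)}. \tag{S.8}$$
As $\rho\to0$, only the sets that minimize $\nu(X)$ contribute.

If $B$ is empty, only $X=\emptyset$ contributes, and $\pi\to0$. Otherwise, exactly those $X$ for which $X\cup B$ is connected contribute. Let $o$ be the last common ancestor of the nodes of $B$, and let $v=u_1,\dots,u_j,o$ be the path to it. Let $T^i$ be the tree at $u_i$ that remains after deleting the path edges, and put $w_i=W_{r-i+1}(T^i)$.

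A connected set $X\cup B$ contains $o$, and meets $\{u_1,\dots,u_j\}$ in $\{u_{i+1},\dots,u_j\}$ for some $0\le i\le j$. By (S.8) and Lemma 4, the total weight of such sets is proportional to $\prod_{l=i+1}^j\theta w_l$. The node $v$ is included exactly when $i=0$. Hence the odds $(1-\pi)/\pi$ converge to $O(w_1,\dots,w_j)$.

By Lemma 5(a), we may evaluate the limit of (S.7) on $\mathcal T$. Now let $r\to\infty$. With probability $\eta$ the community part is finite, and $B$ is eventually empty. For $a\le1$ this already gives $\liminf R_n\ge1$, which the empty estimator attains.

If the community part is infinite, then $o$ is eventually the first node having two children with infinite community subtrees. By Poisson splitting, its depth has the law of $N$, and given that depth the trees $T^i$ are independent with law $\mathbb P_*$. Also, $w_i$ increases to $W(T^i)$. Bounded convergence gives $\liminf R_n\ge\varrho(a,d)$. The matching upper bound for $a>1$ follows from Theorem 6. $\square$

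### S5. Proof of Theorem 5

**Step 1: small background sets are sparse.** We claim that, for each $\delta\in(0,1)$, there is $z_0>0$ such that with probability tending to one,
$$e(S\cup Y)-e(S)\le(1+\delta)|Y|+\delta^2k\qquad\text{for all }Y\subseteq S^c\text{ with }|Y|\le z_0n. \tag{S.9}$$
Let $y=|Y|\ge1$ and $z=(k+y)/n$. The left side is binomial with mean at most $ydz$. For small $z$, it exceeds the right side with probability at most $(edz)^{(1+\delta)y+\delta^2k}$. The number of sets of size $y$ is at most $(en/y)^y\le(e/z)^ye^k$. The product of these two bounds is
$$\{e^{2+\delta}d^{1+\delta}z^\delta\}^y\,\{e(edz)^{\delta^2}\}^k.$$
This is at most $2^{-y-k}$ when $z_0$ is small and $n$ is large. Summing over $y$ proves (S.9).

**Step 2: screening.** Suppose that $a^2>d$, and write $Y_t=Z_t-dZ_{t-1}$. Under $\mathbb P_0$ we have $\mathbb EY_t^2=d^t$. Chebyshev's inequality and Lemma 5(a) give
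$$\limsup_n\mathbb E|V_t|/n\le(\sqrt d/a)^t.$$

In $\mathcal T$, the variable $Y_t$ is the number $N_t$ of community nodes at depth $t$, plus a centred term with variance
$$d\,\mathbb EZ_{t-1}\le dt\max(a,d)^{t-1}=o(a^{2t}).$$
When the community part is infinite, $N_t/a^t$ has a positive limit almost surely (Kesten and Stigum, 1966). Since $(a\sqrt d)^{t/2}=o(a^t)$, Lemma 5(c) gives
$$\lim_{t\to\infty}\limsup_n\mathbb E|C\setminus V_t|/k=0.$$
Degrees within $S$ have bounded second moment. By the Cauchy–Schwarz inequality, the same limit holds for the number of edges of $C$ that meet $C\setminus V_t$.

Put $f(U)=e(U)-(1+2\delta)|U|$. For large $t$ and $n$, the following holds with probability as close to one as desired:
$$\text{all sets in }\mathcal U\text{ have size at most }z_0n,\qquad\max_{U\in\mathcal U}f(U)\ge f(C)-\delta^2k. \tag{S.10}$$
Indeed, $C\cap V_t$ belongs to $\mathcal U$. For the exhaustive version, (S.10) holds for all large $n$ with no condition on $d$, since $C\in\mathcal U$.

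**Step 3: removing nodes from the 2-core is costly.** For $Y\subseteq C$, let $\mathrm{ex}(Y)=e(C)-e(C\setminus Y)-|Y|$. Let $\deg(v)\ge2$ be the degree of $v$ in $C$, and let $\mathrm{out}(v)$ be its number of neighbours in $C\setminus Y$. Then
$$\mathrm{ex}(Y)=\frac12\sum_{v\in Y}\{\deg(v)-2+\mathrm{out}(v)\}\ge0.$$
Call $v\in Y$ *special* if its summand is positive. That summand is then at least $\deg(v)/3$. The degrees of the special nodes thus sum to at most $6\,\mathrm{ex}(Y)$.

Let $H_M$ be the number of nodes of $C$ that have no node of degree at least three within distance $M$ in $C$. From any node of $Y$ not counted by $H_M$, follow a shortest path to the nearest node of degree at least three. This path meets a special node within $M$ steps, and passes only through nodes of degree two before doing so. A special node $v$ is reached in this way from at most $(M+1)\deg(v)$ nodes. Hence
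$$|Y|\le H_M+6(M+1)\,\mathrm{ex}(Y). \tag{S.11}$$
By Lemma 5(c), $\limsup_n\mathbb EH_M/k\le(a\eta)^M$.

**Step 4: conclusion.** Work on the events (S.9) and (S.10). Let $\tilde C$ be the maximizer in step 2 of Algorithm 3. Put $X=\tilde C\cap S$, $y=|\tilde C\setminus S|$ and $Y=C\setminus X$.

The nodes of $S\setminus C$ can be deleted one at a time, each removing at most one edge. Hence $e(X)\le e(X\cap C)+|X\setminus C|$. Together with (S.9), this gives
$$f(\tilde C)\le f(X\cap C)-\delta(y+|X\setminus C|)+\delta^2k.$$
Also, $f(C)-f(X\cap C)=\mathrm{ex}(Y)-2\delta|Y|$. By (S.10),
$$\mathrm{ex}(Y)+\delta(y+|X\setminus C|)\le2\delta|Y|+2\delta^2k.$$
Thus $\mathrm{ex}(Y)\le4\delta k$ and $y+|X\setminus C|\le2|Y|+2\delta k$. By (S.11),
$$|\tilde C\triangle C|\le3H_M+\{72(M+1)+2\}\delta k.$$

Choose $M$ large, then $\delta$ small, then $t$ large, and apply Markov's inequality to $H_M$. Since $|C|/k\to\psi<1$, a sufficiently accurate $\tilde C$ has at most $k$ nodes and is not discarded. All the bounds are uniform in $c$. $\square$

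### S6. Proof of Theorem 6

Fix $r$ and $b$, and let $\hat S_0$ be the output of Algorithm 2 when its input is the true set $C$.

The nodes accepted from $o$ number at most $b$. They are the same for the inputs $C$ and $\hat C$ unless $o$ is within distance $2r$ of $\hat C\triangle C$. Both outputs have at most $bk$ nodes. By Lemma 5(b) and Theorem 5, the constants $\delta$ and $t$ can be chosen to make $\limsup_n\mathbb E|\hat S\triangle\hat S_0|/k$ arbitrarily small. It remains to bound the risk of $\hat S_0$.

For $o\in C$, let $N_1(o)$ count the nodes accepted from $o$ whose path to $o$ lies in $S$. Let $N_0(o)$ count the background nodes accepted from $o$. No node is counted by $N_1(o)$ for two different $o$. Otherwise two nodes of $C$ would be joined by a path through $S\setminus C$, and that path would belong to the 2-core. Therefore
$$|\hat S_0\triangle S|\le k-|C|-\sum_{o\in C}\{N_1(o)-N_0(o)\}.$$

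Apply Lemma 5(c). Given that the root of $\mathcal T$ is marked, deleting its marked children and their subtrees leaves a tree with law $\mathbb P_*$. Hence
$$\limsup_n\frac1k\mathbb E|\hat S_0\triangle S|\le1-\psi-\psi\,\mathbb E_*(N_1-N_0). \tag{S.12}$$
The number of nodes within depth $r$ is integrable. By dominated convergence, we may let $b\to\infty$ and ignore the size restriction.

Consider a node $v=u_1$ at depth $j\le r$, with path $u_1,\dots,u_j,o$. Suppose that $u_1,\dots,u_i$ are background nodes and the others are community nodes. Let
$$\mathcal A_{j,r}=\{O(W_r(T^1),\dots,W_r(T^j))<1\}$$
be the acceptance event. Since all offspring numbers are Poisson, the expected number of accepted nodes of this kind is $d^i(a\eta)^{j-i}\,\mathbb P(\mathcal A_{j,r})$. In this probability the trees $T^s$ are independent, with law $\mathbb P_0$ for $s\le i$ and $\mathbb P_*$ for $s>i$.

By Lemma 4, $\mathbb P_0$ has density $\eta/W$ with respect to $\mathbb P_*$. The expected number therefore equals
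$$(a\eta)^j\,\mathbb E\Big[\mathbb I(\mathcal A_{j,r})\prod_{s=1}^i\frac d{aW(T^s)}\Big],$$
where now all the $T^s$ have law $\mathbb P_*$. The term $i=0$ contributes to $N_1$, and the terms $1\le i\le j$ contribute to $N_0$. Writing $O_j=O(W(T^1),\dots,W(T^j))$, we obtain
$$\mathbb E_*(N_1-N_0)=\sum_{j=1}^r(a\eta)^j\,\mathbb E\{(1-O_j)\,\mathbb I(\mathcal A_{j,r})\}.$$

As $r\to\infty$, the events $\mathcal A_{j,r}$ increase to $\{O_j<1\}$. Since $O_0=0$, the right side of (S.12) converges to
$$1-\psi\sum_{j\ge0}(a\eta)^j\,\mathbb E(1-O_j)_+=1-(1-\eta)\,\mathbb E(1-O_N)_+=\varrho(a,d).$$
Choose $r$, then $b$, then $\delta$, and finally $t$. This proves Theorem 6 and completes the proof of Theorem 4. $\square$

## References

Achlioptas, D. and A. Coja-Oghlan (2008). Algorithmic barriers from phase transitions. *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 793–802.

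Anantharam, V. and J. Salez (2016). The densest subgraph problem in sparse random graphs. *The Annals of Applied Probability 26*, 305–327.

Du, H. (2025). Optimal recovery of correlated Erdős–Rényi graphs. arXiv preprint.

Gao, C., Z. Ma, A. Y. Zhang, and H. H. Zhou (2017). Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research 18*, 1–45.

Goldberg, A. V. (1984). Finding a maximum density subgraph. Technical report, University of California, Berkeley.

Hajek, B. (1990). Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory 36*, 1398–1414.

Hajek, B., Y. Wu, and J. Xu (2017). Information limits for recovering a hidden community. *IEEE Transactions on Information Theory 63*, 4729–4745.

Hajek, B., Y. Wu, and J. Xu (2018). Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. *Journal of Applied Probability 55*, 325–352.

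Holland, P. W., K. B. Laskey, and S. Leinhardt (1983). Stochastic blockmodels: First steps. *Social Networks 5*, 109–137.

Huleihel, W. (2026). Recovery of planted subgraphs. arXiv:2607.00897.

Kesten, H. and B. P. Stigum (1966). A limit theorem for multidimensional Galton–Watson processes. *The Annals of Mathematical Statistics 37*, 1211–1223.

Lee, D., F. Pernice, A. Rajaraman, and I. Zadik (2025). The fundamental limits of recovering planted subgraphs. *Conference on Learning Theory*.

Montanari, A. (2015). Finding one community in a sparse graph. *Journal of Statistical Physics 161*, 273–299.

Mossel, E., J. Niles-Weed, Y. Sohn, N. Sun, and I. Zadik (2023). Sharp thresholds in inference of planted subgraphs. *Conference on Learning Theory*.

Pittel, B. (1990). On tree census and the giant component in sparse random graphs. *Random Structures & Algorithms 1*, 311–342.

Recovery of planted independent sets and pointwise anti-concentration of the independence number. arXiv:2612.44343.

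Sohn, Y. and A. S. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

van der Hofstad, R. (2024). *Random Graphs and Complex Networks, Volume 2*. Cambridge University Press.

Verzelen, N. and E. Arias-Castro (2015). Community detection in sparse random networks. *The Annals of Applied Probability 25*, 3465–3510.

Wilson, J. D., J. Palowitch, S. Bhamidi, and A. B. Nobel (2017). Community extraction in multilayer networks with heterogeneous community structure. *Journal of Machine Learning Research 18*, 5458–5506.

Yuan, Q., B. Liu, D. Li, and Y. Ma. Community extraction of network data under stochastic block models. *Statistica Sinica*, doi:10.5705/ss.202022.0372.

Yun, S.-Y. and A. Proutiere (2016). Optimal cluster recovery in the labeled stochastic block model. *Advances in Neural Information Processing Systems 29*.

Zhang, A. Y. and H. H. Zhou (2016). Minimax rates of community detection in stochastic block models. *The Annals of Statistics 44*, 2252–2280.

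Zhao, Y., E. Levina, and J. Zhu (2011). Community extraction for social networks. *Proceedings of the National Academy of Sciences 108*, 7321–7326.
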